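\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\PP{\mathbb{P}}
\def\dd{{\rm d}}
\def\II{{\rm I}_\varepsilon}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}

\begin{document}
\title{On the Least Favourable Gaussian Amplitude in Frequency Estimation with
Small Noise in Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive periodic signal $f(\vartheta t)$ is multiplied by a hidden Gaussian
process and observed on a fixed interval in white noise of level
$\varepsilon\to0$. We ask how well this process can conceal the frequency
$\vartheta$. Whatever its covariance, the Fisher information is at least
$({\rm J}+o(1))\ln(1/\varepsilon)$, where ${\rm J}$ is the sum of the squares of
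the maximum and the minimum of $tf'(\vartheta t)/f(\vartheta t)$. This constant
is exact. For analytic signals observed during at least two periods, and any
amplitude without perfectly correlated values, the mean square Bayes risk is
$O(\ln\ln(1/\varepsilon)/\ln(1/\varepsilon))$. An explicit stationary amplitude
shows that this is optimal up to the iterated logarithm.
\end{abstract}

\section{Introduction}

A received radio signal usually has a random amplitude, and the fluctuations of
this amplitude mask the oscillations of the carrier. It is natural to ask how
effective this masking can be. We study this question for the observations
\begin{align}
\label{model}
\dd X_t=f(\vartheta t)\,Y_t\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T .
\end{align}
The function $f$ is known, positive, twice continuously differentiable and of
period 1. The frequency $\vartheta\in\Theta=(\alpha,\beta)$,
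$0<\alpha<\beta<\infty$, is unknown. The {\it amplitude} $Y$ is a hidden process
with known law, independent of the Wiener process $W$. The time $T$ is fixed and
$\varepsilon\to0$.

This model is due to Chernoyarov and Kutoyants \cite{ChK}. They formulate it for
a stationary Gaussian amplitude with an arbitrary spectral density and then treat
the first of the following examples.

{\bf Example 1.} Let $Y$ be an Ornstein--Uhlenbeck (O-U) process. Then the Fisher
information is of order $\varepsilon^{-1}$ and the maximum likelihood estimator
converges at the rate $\sqrt\varepsilon$ \cite{ChK}. For a known amplitude the
information would be of order $\varepsilon^{-2}$. Most of it is lost because a
change of $\vartheta$ can be compensated by a change of $Y$.

{\bf Example 2.} Let $Y$ be the centered stationary Gaussian process with
covariance and spectral density
\begin{align}
\label{sech}
R(s,t)=\frac1{\cosh\gamma(t-s)},\qquad\quad \frac{\pi}{\gamma\cosh(\pi^2\lambda/\gamma)} .
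\end{align}
We shall see that for analytic $f$ and large $\gamma$ the compensation is much
better: the information is only of order $\ln(1/\varepsilon)$.

{\bf Example 3.} Let $Y=e^{U}$, where $U$ is a stationary O-U process. The
functions $\ln f(\vartheta\,\cdot)$ belong to the Cameron--Martin space of $U$.
Hence the laws of the noiseless signals are mutually equivalent, and no
consistent estimator exists.

The amplitude of Example 3 is not Gaussian. {\it Can a Gaussian amplitude hide
the frequency too? If not, how much information must it leave?}

Denote by ${\cal G}$ the class of real centered Gaussian processes on $[0,T]$ with
a continuous covariance $R(s,t)$ such that $R(t,t)>0$. Let
$V(\vartheta)=V(\vartheta,X^T)$ be the density of the law $\Pb_\vartheta$ of
$X^T=(X_t,0\le t\le T)$ with respect to the law $\Pb^\circ$ of $\varepsilon W$.
The Fisher information and the Bayes estimator (BE) for the uniform prior are
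\begin{align*}
\II(\vartheta)=\Ex_\vartheta\Big(\frac{\partial}{\partial\vartheta}\ln V(\vartheta)\Big)^2,
\qquad
\tilde\vartheta_\varepsilon=\frac1{\bar V}\int_\Theta vV(v)\,\dd v,\qquad
\bar V=\int_\Theta V(v)\,\dd v .
\end{align*}
Throughout the work we put
\begin{align*}
L=\ln\frac1\varepsilon,\qquad h(t)=\frac{tf'(\vartheta t)}{f(\vartheta t)},\qquad
h_+=\max_{[0,T]}h,\qquad h_-=-\min_{[0,T]}h .
\end{align*}
Since $h(0)=0$, both $h_+$ and $h_-$ are nonnegative. Our main result is the
equality
\begin{align*}
\inf_{Y\in{\cal G}}\ \liminf_{\varepsilon\to0}\ \frac{\II(\vartheta)}{\ln(1/\varepsilon)}=h_+^2+h_-^2 .
\end{align*}
In this generality a large Fisher information does not guarantee that a
consistent estimator exists (see Section 4). We therefore prove separately, for
analytic $f$, that the risk of the BE is $O(\ln L/L)$. This covers every centered
stationary Gaussian amplitude with a spectral density. In Example 2 no estimator
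has risk $o(1/L)$.

The closest earlier works are \cite{ChK} and its extensions \cite{Kut19},
\cite{Kut24} to hidden linear diffusions with time-dependent coefficients. They
use the Kalman--Bucy filter or the quadratic variation of the signal and obtain
the rate $\sqrt\varepsilon$. The same rate is known in volatility estimation from
noisy data \cite{GJ}, \cite{Reiss}. Cram\'er--Rao bounds for harmonics in
multiplicative noise, in discrete time, are given in \cite{ZG}, \cite{WA}.
Estimation on a fixed interval for a particular analytic covariance is studied in
\cite{XS}. We know of no earlier small noise result, even on consistency, which
holds without assumptions on the smoothness or the spectrum of the amplitude.

For a general amplitude there is no finite-dimensional filter. Instead we write
the information through the real part of an operator which has an approximate
eigenvector at almost every point of $[-h_-,h_+]$. The next section shows that
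the real part of such an operator must be large.

\section{Auxiliary results}

We identify a function with the operator of multiplication by it in $L^2[0,T]$,
and $R$ with the covariance operator. The operator, trace and Hilbert--Schmidt
norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$. Hilbert spaces are separable
and are complexified when necessary. The constants $c,C>0$ do not depend on
$\varepsilon$, and $\ln_+=\max(\ln,0)$. Put
\begin{align*}
f_\vartheta(t)=f(\vartheta t),\qquad K_\vartheta=f_\vartheta Rf_\vartheta,\qquad
Q_\vartheta=K_\vartheta+\varepsilon^2 .
\end{align*}
Under $\Pb_\vartheta$ the variable $\int\phi\,\dd X$ has variance
$\langle Q_\vartheta\phi,\phi\rangle$. We use the standard formulas for equivalent
Gaussian measures (see \cite{Bog}, Chapter 6). The operator
$M(\eta)=Q_\vartheta^{1/2}Q_\eta^{-1}Q_\vartheta^{1/2}$ is a trace class
perturbation of the identity. Denote its eigenvalues by $e^{-2\mu_j}$,
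$\mu_j=\mu_j(\vartheta,\eta)$. Then under $\Pb_\vartheta$
\begin{align}
\ln\frac{V(\eta)}{V(\vartheta)}&=\frac12\ln\det M(\eta)+\frac12\big\langle(1-M(\eta))\xi,\xi\big\rangle\nonumber\\
&=\sum_j\Big[-\mu_j+\frac12\big(1-e^{-2\mu_j}\big)\xi_j^2\Big],\label{LR}
\end{align}
where $\xi$ is a white noise not depending on $\eta$, and $\xi_j$ are its
coordinates in the eigenbasis. As
$\partial_\vartheta K_\vartheta=hK_\vartheta+K_\vartheta h$, it follows that
\begin{align}
\label{Hel}
\int\sqrt{V(\vartheta)V(\eta)}\;\dd\Pb^\circ&=\prod_j(\cosh\mu_j)^{-1/2},\\
\label{FI}
\II(\vartheta)&=\frac12\big\|Q_\vartheta^{-1/2}(hK_\vartheta+K_\vartheta h)Q_\vartheta^{-1/2}\big\|_2^2 .
\end{align}

For a bounded operator $A$ put
\begin{align*}
\nu_A(z)=\inf_{\|y\|=1}\|(A-z)y\| .
\end{align*}
Pointwise bounds on $1/\nu_A(z)$ in terms of Schatten norms and the distance to
the spectrum go back to Carleman; see \cite{Gil}, \cite{GB}. We know nothing about
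the spectrum and need the exact constant, so we prove integrated bounds. The idea
of testing a non-normal operator by a random perturbation is familiar from
\cite{Sn}, \cite{HS}, \cite{DH}. The potential theory used below can be found in
\cite{Ran}.

\begin{lemma}
\label{L1}
Let $\psi\ge0$ be continuous and subharmonic on $\mathbb C$, with Riesz measure
$\rho=\Delta\psi/(2\pi)$. Let $A=A_0+F$ be square matrices, and let
$\nu_{A_0}\ge d$ on a Borel set $E$, where $0<d\le1$. Then there is a random
matrix $Z$ of rank at most one, with $\Ex Z=0$ and $\Ex\|Z\|^2\le1$, such that
\begin{align*}
\int_E\ln_+\frac{d^2}{2(1+\|F\|_2)^2\,\nu_A(z)}\;\rho(\dd z)\le\Ex\sum_j\psi\big(\lambda_j(A+Z)\big),
\end{align*}
where $\lambda_j(\cdot)$ are the eigenvalues.
\end{lemma}
{\bf Proof.} If $F=0$, the left side is zero and we take $Z=0$. Otherwise let
$\xi,\xi'$ be independent standard complex Gaussian vectors and put
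\begin{align*}
u=\frac{F\xi}{\|F\|_2},\qquad v=\frac{F^*\xi'}{\|F\|_2},\qquad Z=uv^*,\qquad r(z)=v^*(A-z)^{-1}u .
\end{align*}
We have $\det(A+e^{i\phi}Z-z)=(1+e^{i\phi}r(z))\det(A-z)$, so by Jensen's formula
\begin{align*}
\ln_+|r(z)|=\frac1{2\pi}\int_0^{2\pi}\ln|\det(A+e^{i\phi}Z-z)|\,\dd\phi-\ln|\det(A-z)| .
\end{align*}
The left side has compact support. If $\psi$ is smooth, we integrate this identity
against $\Delta\psi/(2\pi)$, move the Laplacian to the other factor and drop the
term $-\sum\psi(\lambda_j(A))\le0$. This gives
\begin{align}
\label{jen}
\int\ln_+|r|\,\dd\rho\le\frac1{2\pi}\int_0^{2\pi}\sum_j\psi\big(\lambda_j(A+e^{i\phi}Z)\big)\,\dd\phi .
\end{align}
For continuous $\psi$ the same follows by mollification, since $\ln_+|r|$ is
nonnegative and lower semicontinuous. The measure $\rho$ has no atoms, so we may
ignore the eigenvalues of $A$.

Put $G=(A-z)^{-1}$ and $B=FGF/\|F\|_2^2$, so that $r(z)=\xi'^*B\xi$. For a
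standard complex Gaussian variable $\zeta$ the number $-2\Ex\ln|\zeta|$ is Euler's
constant, which is less than $\ln2$. Hence
\begin{align*}
\Ex\ln|r(z)|\ge\Ex\ln\|B\xi\|-\tfrac12\ln2\ge\ln(\|B\|/2),
\end{align*}
and $\Ex\ln_+|r(z)|\ge\ln_+(\|B\|/2)$. For $z\in E$ and $G_0=(A_0-z)^{-1}$ the
identity $G=G_0-G_0FG_0+G_0FGFG_0$ yields
\begin{align*}
\frac1{\nu_A(z)}=\|G\|\le\frac{2(1+\|F\|_2)^2}{d^2}\max\Big(1,\frac{\|B\|}2\Big).
\end{align*}
It remains to take expectations in \eqref{jen} and to note that $e^{i\phi}Z$ has
the same law as $Z$.

The next lemma is the source of the exact constant.

\begin{lemma}
\label{L2}
For any $p,q\ge0$ there is an absolutely continuous measure $\rho_{p,q}$ on
$[-q,p]$, of total mass $(p^2+q^2)/2$, with the following property. If $A$ is a
bounded operator, $S=(A+A^*)/2$ is Hilbert--Schmidt and $0<d\le1$, then
\begin{align}
\label{sharp}
\int_{|x|\ge d}\ln_+\frac{d^2}{2(1+\|S\|_2)^2\,\nu_A(x)}\;\rho_{p,q}(\dd x)\le\|S\|_2^2+1 .
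\end{align}
\end{lemma}
{\bf Proof.} Write $z=x+iy$ and $x_+=\max(x,0)$. We construct a continuous
subharmonic function $\psi_1$, with $0\le\psi_1\le x_+^2$, whose Riesz measure
gives mass $1/2$ to $(0,1)$.

Consider $z(w)=w/\sinh w$ on the half-strip $w=t+is$, $t>0$, $0<s<\pi/2$. It maps
the three sides $s=0$, $t=0$, $s=\pi/2$ injectively onto $(0,1]$, $[1,\pi/2]$ and
the arc
\begin{align*}
{\cal C}=\Big\{\frac{\pi/2-it}{\cosh t},\ t\ge0\Big\},
\end{align*}
and it tends to 0 as $t\to\infty$. The arc ${\cal C}$ is a graph over $(0,\pi/2]$
in the lower half-plane. By the argument principle, $z(w)$ maps the half-strip
conformally onto the domain $\Omega$ between ${\cal C}$ and the real axis. Define
$\Psi$ by
\begin{align*}
\Psi(z(w))=i\pi\int_0^w\frac{z'(v)}{\sinh v}\,\dd v,\qquad\text{so that}\qquad
\Psi'(z(w))=\frac{i\pi}{\sinh w}.
\end{align*}
The integrand is regular at 0 and decays exponentially, so $\Psi$ is continuous on
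$\overline\Omega$. It has the following properties.
\begin{itemize}
\item On $[0,1]$ we have $\re\Psi=0$.
\item On $(1,\pi/2]$ we have $\Psi'=\pi/\sin s>0$. Hence $\re\Psi>0$ and
$\partial_y\re\Psi=0$ there.
\item On ${\cal C}$ we have $\Psi'=\pi/\cosh t=2x$. Hence $\re\Psi$ and $x^2$ have
the same gradient on ${\cal C}$. They agree at the endpoint 0, so they agree on
${\cal C}$.
\item In $\Omega$ we have $\partial_y\re\Psi=-\pi\re(1/\sinh w)<0$. Hence
$0\le\re\Psi\le x^2$.
\end{itemize}
Put $\psi_1(z)=\psi_1(\bar z)=\re\Psi(z)$ for $z\in\overline\Omega$, and
$\psi_1=x_+^2$ elsewhere. This function is continuous. Outside $[0,1]$ it is $C^1$
and piecewise smooth, with Laplacian 0 or 2. At the points of $[0,1]$ it attains
its minimum, so the sub-mean inequality holds there too. Thus $\psi_1$ is
subharmonic.

At $x=t/\sinh t\in(0,1)$ the derivative $\partial_y\psi_1$ jumps by
$2\pi/\sinh t$. So the Riesz measure has linear density $1/\sinh t$ on $(0,1)$,
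and the mass of this interval is
\begin{align*}
\int_0^\infty\frac{t\cosh t-\sinh t}{\sinh^3t}\,\dd t
=\Big[\frac{\coth t}2-\frac t{2\sinh^2t}\Big]_0^\infty=\frac12 .
\end{align*}

Now let $\psi(z)=p^2\psi_1(z/p)+q^2\psi_1(-z/q)$, omitting a term if its
coefficient is zero. Let $\rho_{p,q}$ be the restriction of its Riesz measure to
$[-q,p]$. We have $0\le\psi\le x^2$.

If $A$ is a matrix, apply Lemma \ref{L1} with $F=S$. The matrix $A_0=A-S$ is
skew-adjoint, so $\nu_{A_0}(x)\ge|x|$. Writing $A+Z$ in Schur's triangular form,
we see that
\begin{align*}
\Ex\sum_j\big(\re\lambda_j(A+Z)\big)^2\le\Ex\big\|S+\tfrac12(Z+Z^*)\big\|_2^2\le\|S\|_2^2+1 .
\end{align*}
This proves \eqref{sharp} for matrices. In general, let $A_n$ be the compressions
of $A$ to increasing finite-dimensional subspaces with dense union. Compression
does not increase $\|S\|_2$, and $\limsup_n\nu_{A_n}(x)\le\nu_A(x)$. So
\eqref{sharp} follows from Fatou's lemma.

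We also need a multiplicative version, in which the constant does not matter. Let
$s_j(A)=\inf\{\|A-F\|:{\rm rank}\,F<j\}$ be the singular values of $A$.

\begin{lemma}
\label{L3}
Let $A$ be a bounded operator and $0<\kappa\le1$. Suppose that $\nu_A(x)\le\nu$ for
all $x\in[e^{\kappa/2},e^\kappa]$, where $0<\nu<1$. Then, with an absolute
constant $c>0$,
\begin{align*}
\Sigma(A)\equiv\sum_j\ln_+s_j(A)\ge c\,\kappa\ln\frac1\nu-1 .
\end{align*}
\end{lemma}
{\bf Proof.} We may assume $\Sigma=\Sigma(A)<\infty$. Let $\psi$ be the Green
function, with pole at infinity, of the complement of
$\{|z|\le1\}\cup[1,e^\kappa]$, extended by zero. Then $0\le\psi\le\ln_+|z|$, and
$\rho$ is the harmonic measure at infinity. The map $(z+1/z)/2$ takes $\rho$ to
the arcsine law on $[-1,\cosh\kappa]$. So for $E=[e^{\kappa/2},e^\kappa]$
\begin{align*}
\rho(E)=\frac2\pi\arcsin\sqrt{\frac{\cosh\kappa-\cosh(\kappa/2)}{1+\cosh\kappa}}\ge c\kappa .
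\end{align*}
If $A$ is a matrix, obtain $A_0$ by replacing each $s_j$ by $\min(s_j,1)$ in the
singular value decomposition. Then $\nu_{A_0}\ge\kappa/2$ on $E$ and
$1+\|F\|_2\le1+\sum(s_j-1)_+\le e^\Sigma$. We use Weyl's inequality
$\sum\ln_+|\lambda_j|\le\sum\ln_+s_j$ and Mirsky's inequality
$\sum|s_j(A+Z)-s_j(A)|\le\|Z\|_1$ (see \cite{Bh}). With them Lemma \ref{L1} gives
\begin{align*}
\int_E\ln_+\frac{\kappa^2}{8e^{2\Sigma}\,\nu_A(x)}\;\rho(\dd x)\le\Sigma+1 .
\end{align*}
Compression does not increase singular values, so this extends to operators as in
Lemma \ref{L2}. Therefore
\begin{align*}
\kappa\ln\frac1\nu\le\frac{\Sigma+1}c+2\kappa\Sigma+\kappa\ln\frac8{\kappa^2}\le C(\Sigma+1).
\end{align*}

\section{Main results}

The first theorem gives the least amount of information which a Gaussian amplitude
can leave.

\begin{theorem}
\label{T1}
Let $\vartheta\in\Theta$ and ${\rm J}(\vartheta)=h_+^2+h_-^2$. For every
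$Y\in{\cal G}$
\begin{align}
\label{low}
\liminf_{\varepsilon\to0}\frac{\II(\vartheta)}{\ln(1/\varepsilon)}\ge{\rm J}(\vartheta).
\end{align}
Conversely, for every $\delta>0$ there is $Y\in{\cal G}$ with $\Ex Y_t^2\equiv1$
such that
\begin{align}
\label{up}
\limsup_{\varepsilon\to0}\frac{\II(\vartheta)}{\ln(1/\varepsilon)}\le{\rm J}(\vartheta)+\delta .
\end{align}
\end{theorem}
{\bf Proof.} We omit $\vartheta$ in $K_\vartheta$, $Q_\vartheta$, $\II(\vartheta)$
and put
\begin{align*}
\Gamma=Q^{1/2},\qquad A=\Gamma^{-1}hK\Gamma^{-1},\qquad S=\tfrac12(A+A^*).
\end{align*}
The operator $A$ is compact. From \eqref{FI} and $K=\Gamma^2-\varepsilon^2$ we get
\begin{align}
\label{int}
\II=2\|S\|_2^2,\qquad\quad\Gamma A=h\Gamma-\varepsilon^2h\Gamma^{-1}.
\end{align}
Thus $A$ is almost similar to $h$, whose spectrum is the whole interval
$[-h_-,h_+]$. The next lemma makes this quantitative.

\begin{lemma}
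\label{L4}
Suppose that $\II=O(L)$ along a sequence $\varepsilon\to0$. Then there is a
subsequence along which, for almost every $x\in[-h_-,h_+]$, we eventually have
$\nu_A(x)\le\varepsilon L^4$.
\end{lemma}
{\bf Proof.} Let $e_j$ be an orthonormal basis of eigenfunctions of $K$, with
eigenvalues $\lambda_j\ge0$. By Mercer's theorem $\sum\lambda_je_j(t)^2>0$ for all
$t$. So the series $\sum2^{-j}\zeta_j\sqrt{\lambda_j}\,e_j(t)$ with i.i.d.
standard normal $\zeta_j$ is a nondegenerate Gaussian variable for each $t$. By
Fubini's theorem almost every realization is nonzero almost everywhere.
Normalizing one of them, we obtain a function $g=K^{1/2}v$ with $\|v\|=1$ and
$g\ne0$ a.e. It does not depend on $\varepsilon$, and $\|\Gamma^{-1}g\|\le1$.

Let $m$ be the image of the measure $g^2\dd t$ under $h$. If $m(B)=0$ for a Borel
set $B\subset[-h_-,h_+]$, then $h^{-1}(B)$ is a Lebesgue null set. So is
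$B=h(h^{-1}(B))$, because $h$ is Lipschitz. Hence the absolutely continuous part
of $m$ has an a.e. positive density on $[-h_-,h_+]$, and for almost all $x$ in
this interval
\begin{align}
\label{dens}
\lim_{s\to0}\frac1{2s}\int_{\{|h-x|<s\}}g(t)^2\,\dd t>0 .
\end{align}

Let $P$ be the projection onto the span of those $e_i$ for which
$\lambda_i\ge\varepsilon^2$, and let $k(t)$ be the sum of their squares. By
\eqref{FI},
\begin{align*}
\II=\frac12\sum_{i,j}\frac{(\lambda_i+\lambda_j)^2\langle he_i,e_j\rangle^2}
{(\lambda_i+\varepsilon^2)(\lambda_j+\varepsilon^2)}
\ge\frac14\sum_{\lambda_i\ge\varepsilon^2}\|he_i\|^2=\frac14\int_0^Th^2k\,\dd t .
\end{align*}
Put $r=L^{-3}$, $U_x=\{t:|h(t)-x|<r\}$ and $\omega(x)=\int_{U_x}k\,\dd t$. For
fixed $d>0$ and $r\le d/2$,
\begin{align*}
\int_{|x|\ge d}\omega(x)\,\dd x\le2r\int_{\{|h|\ge d/2\}}k\,\dd t\le\frac{32\,r\,\II}{d^2}\longrightarrow0 .
\end{align*}
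We pass to a subsequence along which $\omega(x)\to0$ almost everywhere.

Fix $x\ne0$ for which $\omega(x)\to0$ and \eqref{dens} holds. Suppose that
$\nu_A(x)>\varepsilon L^4$ for infinitely many terms of the subsequence, and
consider only these terms. As $A$ is compact, $A-x$ is invertible. The vector
$y=(A-x)^{-1}\Gamma^{-1}g$ satisfies $\varepsilon\|y\|\le L^{-4}$, and by
\eqref{int}
\begin{align*}
g=(h-x)\Gamma y-\varepsilon^2h\Gamma^{-1}y .
\end{align*}
Put $w=P\Gamma y$. Since $\|(1-P)\Gamma\|\le\sqrt2\,\varepsilon$ and
$\|\Gamma^{-1}\|\le1/\varepsilon$, we have
\begin{align}
\label{app}
\|g-(h-x)w\|\le CL^{-4}=o(r).
\end{align}
It follows that the $L^2$ norm of $w$ outside $U_x$ is at most $C/r$. Further,
$w(t)^2\le k(t)\|w\|^2$, so $\|w\|_{L^2(U_x)}^2\le\omega(x)\|w\|^2$. Together
these give $\|w\|\le C/r$ and $\|w\|_{L^2(U_x)}=o(1/r)$. On the smaller set
$U'=\{|h-x|<r^2\}$ the estimate \eqref{app} now yields
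\begin{align*}
\|g\|_{L^2(U')}\le r^2\|w\|_{L^2(U_x)}+o(r)=o(r).
\end{align*}
This contradicts \eqref{dens} with $s=r^2$, and the lemma is proved.

To prove \eqref{low} we may suppose that the lower limit is finite. Take a
sequence along which it is attained, and then the subsequence of Lemma \ref{L4}.
Apply \eqref{sharp} with $p=h_+$, $q=h_-$ and divide by $L$. Since
$\|S\|_2^2=O(L)$, the lower limit of the normalized integrand is at least 1 almost
everywhere. By Fatou's lemma
\begin{align*}
\rho_{p,q}\{|x|\ge d\}\le\lim\frac{\|S\|_2^2}L=\frac12\lim\frac{\II}L .
\end{align*}
Letting $d\to0$ we obtain \eqref{low}.

For the converse we need an upper bound on the information.

\begin{lemma}
\label{L5}
Let $f_\vartheta Y=\sum_{n\ge0}\xi_nu_n$, where $\xi_n$ are i.i.d. standard normal
and $\|u_n\|\le C_0e^{-n\tau}$, $\tau>0$. Suppose that
$hu_n=\sum_{m\ge0}B_{mn}u_m$, where the matrix $B$ has square summable columns.
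Let $N=\lceil L/\tau\rceil$, and let $B_N$ be $B$ with the columns $n\ge N$
replaced by zeros. Then
\begin{align*}
\sqrt{2\II}\le\|B_N+B_N^*\|_2+\frac{2C_0\max|h|}{\sqrt{1-e^{-2\tau}}} .
\end{align*}
\end{lemma}
{\bf Proof.} Let $U:\ell^2\to L^2[0,T]$ have columns $u_n$. Then $K=UU^*$ and
$\|\Gamma^{-1}U\|\le1$. We have $hU=UB_N+E$, where the nonzero columns of $E$ are
$hu_n$, $n\ge N$. Thus $\|E\|_2\le\varepsilon C_0\max|h|/\sqrt{1-e^{-2\tau}}$. Now
substitute
\begin{align*}
hK+Kh=U(B_N+B_N^*)U^*+EU^*+UE^*
\end{align*}
in \eqref{FI} and use $\|\Gamma^{-1}\|\le1/\varepsilon$. The lemma is proved.

Fix $a_+>h_+$ and $a_->h_-$. For $\tau>0$ introduce the functions
\begin{align*}
k_\tau(\phi)=\frac\tau2\sum_{j\in\mathbb Z}\frac{e^{ij\phi}}{\cosh^2j\tau},\qquad
b(\phi)=a_+k_\tau(\phi)-a_-k_\tau(\pi-\phi)=\sum_{j\in\mathbb Z}b_je^{ij\phi},
\end{align*}
where $b_j=\frac\tau2\big(a_+-(-1)^ja_-\big)\cosh^{-2}j\tau$. By convergence of
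Riemann sums, $k_\tau(0)\to1$ and $k_\tau(\pi)\to0$ as $\tau\to0$.

The function $k_\tau$ decreases strictly on $[0,\pi]$. Indeed, it is proportional
to the convolution square on the circle of $\sum e^{ij\phi}/\cosh j\tau$. The
latter is a rescaled Jacobi function ${\rm dn}$ (\cite{WW}, \S22.6), which is
even, positive and decreasing on $[0,\pi]$. Such a function is a mixture of
indicators of arcs centered at 0, so its convolution square is nonincreasing on
$[0,\pi]$. The decrease is strict by analyticity.

For small $\tau$, therefore, $b$ is a homeomorphism of $[0,\pi]$ onto an interval
containing $[-h_-,h_+]$. Put $\phi(t)=b^{-1}(h(t))$ and define the amplitude
\begin{align}
\label{lf}
Y_t=c(t)\sum_{n\ge0}\xi_n\,e^{-n\tau}\cos n\phi(t),
\end{align}
where the continuous function $c(t)>0$ makes the variance equal to 1. Clearly
$Y\in{\cal G}$. As $b(\phi)\cos n\phi=\sum_jb_j\cos(n+j)\phi$, Lemma \ref{L5}
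applies with
\begin{align*}
B_{mn}=e^{(m-n)\tau}b_{m-n}+{\bf 1}_{\{m>0\}}\,e^{(m-n)\tau}b_{m+n}.
\end{align*}
We have $|b_j|\le Ce^{-2|j|\tau}$. So the second term is a Hilbert--Schmidt
matrix, and the entries of the first term with $n<N\le m$ have a sum of squares
bounded in $N$. For $m,n<N$ the first term contributes
$2b_{m-n}\cosh(m-n)\tau$ to $B_N+B_N^*$. Hence
\begin{align*}
\|B_N+B_N^*\|_2\le2\Big(N\sum_jb_j^2\cosh^2j\tau\Big)^{1/2}+O(1)
\end{align*}
and
\begin{align*}
\limsup_{\varepsilon\to0}\frac{\II}L\le\frac2\tau\sum_jb_j^2\cosh^2j\tau
=(a_+^2+a_-^2)\,k_\tau(0)-2a_+a_-\,k_\tau(\pi).
\end{align*}
Taking $a_\pm$ close to $h_\pm$ and then $\tau$ small, we obtain \eqref{up}.
Theorem \ref{T1} is proved.

\bigskip

We turn to estimation. Let ${\cal G}_0$ consist of those $Y\in{\cal G}$ for which
\begin{align*}
R(s,t)^2<R(s,s)R(t,t)\qquad\text{for all}\quad s\ne t .
\end{align*}
Every nonzero centered stationary Gaussian process with a spectral density belongs
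to ${\cal G}_0$. The risk of an estimator $\bar\vartheta$ is
\begin{align*}
{\cal R}_\varepsilon(\bar\vartheta)=\frac1{\beta-\alpha}\int_\Theta\Ex_\vartheta(\bar\vartheta-\vartheta)^2\,\dd\vartheta .
\end{align*}

\begin{theorem}
\label{T2}
Suppose that $f$ is real analytic and not constant, and that $\alpha T\ge2$. There
is a constant $C_*=C_*(f,\Theta,T)$ such that for every $Y\in{\cal G}_0$ the BE
satisfies
\begin{align}
\label{risk}
\limsup_{\varepsilon\to0}\ \frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\ {\cal R}_\varepsilon(\tilde\vartheta_\varepsilon)\le C_* .
\end{align}
For the stationary amplitude \eqref{sech} with sufficiently large $\gamma$,
\begin{align}
\label{vt}
\liminf_{\varepsilon\to0}\ \ln(1/\varepsilon)\ \inf_{\bar\vartheta}{\cal R}_\varepsilon(\bar\vartheta)>0 .
\end{align}
\end{theorem}
{\bf Proof.} The likelihood may have peaks whose width is a power of
$\varepsilon$, so a bound on \eqref{Hel} alone is not sufficient. We shall see
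that the two extreme $\mu_j$ compensate for the narrowness of the peaks, while the
remaining ones separate the measures. Put
\begin{align*}
\mu_\pm=\sup_j(\pm\mu_j)\ge0,\qquad
D(\vartheta,\eta)=\sum_j\ln\cosh\mu_j-\ln\cosh\mu_+-\ln\cosh\mu_-\ge0 .
\end{align*}
Interchanging $\vartheta$ and $\eta$ changes the signs of all $\mu_j$, so $D$ is
symmetric. Below, $\varepsilon$ is smaller than a threshold which may depend on
$Y$, and all estimates are uniform in $\vartheta,\eta\in\Theta$.

\begin{lemma}
\label{L6}
There is $c_0=c_0(f,\Theta,T)>0$ such that
$D(\vartheta,\eta)\ge c_0(\eta-\vartheta)^2L-1$.
\end{lemma}
{\bf Proof.} Let $\delta=|\eta-\vartheta|>0$ and
$\ell(t)=\ln f(\eta t)-\ln f(\vartheta t)$. Then $\ell(0)=0$ and
$|\ell'|\le C_1\delta$. The ratio $\ell(t)/(\eta-\vartheta)$ extends continuously
to $(\vartheta,\eta)\in[\alpha,\beta]^2$, with the value $h(t)$ on the diagonal.
It never vanishes identically on $[0,1/\beta]$, since otherwise $f$ would be
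constant to the right of 0 and hence everywhere. By compactness there is
$t_1\le1/\beta$ with
\begin{align*}
|\ell(t_1)|\ge3\kappa,\qquad\kappa=c_1\delta\le1 .
\end{align*}
Here $c_1,C_1$ depend only on $f,\Theta,T$. If $a,a'\in[1,2]$ are points of
maximum and minimum of $f$, then $\ell(a/\eta)\ge0\ge\ell(a'/\eta)$. So $\ell$ has
a zero in $[1/\beta,T]$. By symmetry we may suppose that $\ell(t_1)\ge3\kappa$.
Then for every $x\in[e^{\kappa/2},e^\kappa]$ there are points $t'<t_1<t''$ of
$[0,T]$ at which $f_\eta=e^\kappa xf_\vartheta$, and $t''-t'\ge2c_1/C_1$.

Define operators from $L^2$ to $L^2\oplus L^2$ by
$\Phi_\vartheta\phi=(R^{1/2}f_\vartheta\phi,\ \varepsilon\phi)$, so that
$\Phi_\vartheta^*\Phi_\vartheta=Q_\vartheta$. Put
$A_1=\Phi_\eta Q_\vartheta^{-1}\Phi_\vartheta^*$. Then
$A_1\Phi_\vartheta=\Phi_\eta$. As $\Phi_\vartheta Q_\vartheta^{-1/2}$ is an
isometry, the nonzero eigenvalues of $A_1^*A_1$ are $e^{2\mu_j}$. Let $y_1$ be a
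unit eigenvector for $e^{2\mu_+}$ if $\mu_+>0$, and $y_1=0$ otherwise. Put
\begin{align*}
A=e^{-\kappa}A_1(1-y_1y_1^*).
\end{align*}
Then $\Sigma(A)$ is the sum of $(\mu_j-\kappa)_+$ without its largest term. Since
$\ln\cosh\mu\ge(\mu-\kappa)_+\tanh\kappa$, we have $D\ge\Sigma(A)\tanh\kappa$.

Let $\phi_1,\phi_2$ be the uniform densities on subintervals of $[0,T]$ of length
$\varepsilon$ containing $t'$ and $t''$. On these intervals
$|f_\eta-e^\kappa xf_\vartheta|\le C\varepsilon$, and
$\|\phi_i\|=\varepsilon^{-1/2}$. Hence
\begin{align*}
\|(A_1-e^\kappa x)\Phi_\vartheta\phi_i\|=\|(\Phi_\eta-e^\kappa x\Phi_\vartheta)\phi_i\|\le C\sqrt\varepsilon,\qquad i=1,2 .
\end{align*}
The Gram matrix of $\Phi_\vartheta\phi_1,\Phi_\vartheta\phi_2$ differs by a
uniform $o(1)$ from the covariance matrix of
$f_\vartheta(t')Y_{t'},f_\vartheta(t'')Y_{t''}$. The latter is uniformly positive
definite, because $Y\in{\cal G}_0$ and $t''-t'\ge2c_1/C_1$. So every unit vector
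$y$ in the span of these two vectors satisfies
$\|(A_1-e^\kappa x)y\|\le C\sqrt\varepsilon$. Choosing $y$ orthogonal to $y_1$ we
obtain $\nu_A(x)\le C\sqrt\varepsilon\le\varepsilon^{1/3}$. Lemma \ref{L3} gives
$\Sigma(A)\ge c\kappa L/3-1$, and the lemma follows.

Next we bound the width of the peaks. Put $\Theta'=(\alpha+1/L,\beta-1/L)$.

\begin{lemma}
\label{L7}
There are positive measurable functions $r(\vartheta,\eta)$ and
$w(\vartheta,\eta)$ such that
\begin{align}
\label{rw}
\int_\Theta\frac{\dd\eta}{r(\vartheta,\eta)}\le CL^3,\qquad
\frac1{w(\vartheta,\eta)}\le\frac{CL\,e^{\mu_-}\sqrt{L+D}}{r(\vartheta,\eta)},\qquad
w(\eta,\eta)\ge\varepsilon^5,
\end{align}
and for $\eta\in\Theta'$ the event
${\cal B}(\vartheta,\eta)=\{V(\eta)>2\bar V/w(\vartheta,\eta)\}$ satisfies
\begin{align}
\label{bad}
\Pb_\vartheta\big({\cal B}(\vartheta,\eta)\big)\le Ce^{-cL^2}.
\end{align}
\end{lemma}
{\bf Proof.} Fix $\vartheta$ and regard $\Lambda(\eta)=\ln(V(\eta)/V(\vartheta))$
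as an element of $L^2(\Pb_\vartheta)$. Choose $r_0\le1/2$ so small that for $z$ in
the complex $4r_0$-neighbourhood of $\Theta$ the functions $f_z(t)=f(zt)$ are
holomorphic in $z$, with $c\le|f_z|\le C$ and $\re f_z^{-2}\ge c$. Then
\begin{align*}
Q_z=f_z\,(R+\varepsilon^2f_z^{-2})\,f_z
\end{align*}
is invertible and $\|Q_z^{-1}\|\le C\varepsilon^{-2}$. We have
\begin{align*}
1-M(z)&=Q_\vartheta^{1/2}Q_z^{-1}(K_z-K_\vartheta)Q_\vartheta^{-1/2},\\
\ln\det M(z)&=-\int_\vartheta^z{\rm tr}\,(Q_v^{-1}\partial_vK_v)\,\dd v ,
\end{align*}
and $K_z$ is bounded and holomorphic in the trace norm. So by \eqref{LR} the
function $\Lambda$ extends holomorphically to the $3r_0$-neighbourhood of
$\Theta$, with $\|\Lambda(z)\|\le C\varepsilon^{-3}$.

Put $n(\eta)=1+\|\Lambda(\eta)\|$. Let $r(\vartheta,\eta)$ be the largest
$r\le r_0$ such that $\|\Lambda(z)\|\le2n(\eta)$ for $|z-\eta|\le r$, and put
\begin{align*}
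w(\vartheta,\eta)=\frac{r(\vartheta,\eta)}{L\sqrt{n(\eta)}} .
\end{align*}
Cauchy's estimate for $\Lambda'$ shows that $r(\vartheta,\eta)\ge\varepsilon^4$.
As $n(\vartheta)=1$, this gives the third bound in \eqref{rw}.

The function $\chi=\ln(1+\|\Lambda\|^2)$ is subharmonic and $0\le\chi\le7L$. In
the $2r_0$-neighbourhood of $\Theta$ it is the sum of the logarithmic potential of
its Riesz measure $\lambda$ and a harmonic function. Testing $\Delta\chi$ against
a fixed cutoff function shows that $\lambda$ has mass at most $CL$ there. The
harmonic part then has $L^1$ norm at most $CL$, and so its gradient is at most
$CL$ in the $r_0$-neighbourhood. Therefore, if $r(\vartheta,\eta)<s\le r_0$, then
\begin{align*}
1\le\max_{|z-\eta|\le s}\chi(z)-\chi(\eta)\le CLs+\int\ln\Big(1+\frac s{|\eta-\zeta|}\Big)\lambda(\dd\zeta).
\end{align*}
The integral of the right side over $\eta\in\Theta$ is at most $CLs\ln(1/s)$. So
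for $\varepsilon^4\le s\le r_0$ the set $\{\eta:r(\vartheta,\eta)<s\}$ has measure
at most $CL^2s$, and
\begin{align*}
\int_\Theta\frac{\dd\eta}{r(\vartheta,\eta)}\le\frac{\beta-\alpha}{r_0}+CL^2\int_{\varepsilon^4}^{r_0}\frac{\dd s}s\le CL^3 .
\end{align*}

By \eqref{LR}, the mean of $\Lambda(\eta)$ is
$-\frac12\sum(e^{-2\mu_j}-1+2\mu_j)$ and its variance is
$\frac12\sum(1-e^{-2\mu_j})^2$. For $\mu\ge-\mu_-$ we have
\begin{align*}
e^{-2\mu}-1+2\mu\le Ce^{2\mu_-}\ln\cosh\mu,\qquad(1-e^{-2\mu})^2\le Ce^{4\mu_-}\ln\cosh\mu .
\end{align*}
Also $\mu_\pm\le L+C$, since $\varepsilon^2\le Q_\vartheta,Q_\eta\le C$. Hence
$n(\eta)\le Ce^{2\mu_-}(L+D)$, which is the second bound in \eqref{rw}.

Finally, write $w=w(\vartheta,\eta)$, $r=r(\vartheta,\eta)$ and
\begin{align*}
\Delta=\frac1{2w}\int_{-w}^w\Lambda(\eta+u)\,\dd u-\Lambda(\eta).
\end{align*}
The linear term of the Taylor series cancels, so by Cauchy's estimates
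\begin{align*}
\|\Delta\|\le2n(\eta)\sum_{j\ge2}(w/r)^j\le4L^{-2}.
\end{align*}
The variable $\Delta$ belongs to the sum of the Wiener chaoses of orders at most
2. For such variables
$\Pb_\vartheta(|\Delta|>u\|\Delta\|)\le Ce^{-cu}$ with absolute constants
(\cite{Jan}, Theorem 6.7). Hence $\Pb_\vartheta(|\Delta|>1)\le Ce^{-cL^2}$. If
$|\Delta|\le1$ and $\eta\in\Theta'$, then Jensen's inequality gives
\begin{align*}
\bar V\ge\int_{\eta-w}^{\eta+w}V(v)\,\dd v\ge2w\,e^{\Delta}\,V(\eta)\ge\frac w2\,V(\eta).
\end{align*}
This proves \eqref{bad} and the lemma.

Let $\vartheta$ be uniform on $\Theta$, let $X^T$ have the law $\Pb_\vartheta$,
and let $\eta$ be drawn from the posterior distribution. The joint law is
\begin{align*}
\dd\PP=\frac{V(\vartheta)V(\eta)}{(\beta-\alpha)\,\bar V}\;\dd\vartheta\,\dd\eta\,\dd\Pb^\circ .
\end{align*}
It is symmetric in $\vartheta$ and $\eta$, which are i.i.d. given $X^T$. This
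gives the standard identity
$2{\cal R}_\varepsilon(\tilde\vartheta_\varepsilon)=\int(\eta-\vartheta)^2\dd\PP$.

Outside ${\cal B}(\eta,\eta)$ we have $V(\eta)/\bar V\le2\varepsilon^{-5}$. Given
$\eta$, the law of $X^T$ is $\Pb_\eta$. So by \eqref{bad}
\begin{align*}
\PP\big(\eta\in\Theta',\,{\cal B}(\vartheta,\eta)\big)
&\le\sup_{\eta\in\Theta'}\Pb_\eta\big({\cal B}(\eta,\eta)\big)
+C\varepsilon^{-5}\sup_{\vartheta\in\Theta,\,\eta\in\Theta'}\Pb_\vartheta\big({\cal B}(\vartheta,\eta)\big)\\
&\le C\varepsilon^{-5}e^{-cL^2}.
\end{align*}
Let ${\cal A}$ be the event that $\vartheta,\eta\in\Theta'$ and neither
${\cal B}(\vartheta,\eta)$ nor ${\cal B}(\eta,\vartheta)$ occurs. By symmetry
$\PP({\cal A}^c)\le C/L$. On ${\cal A}$, by \eqref{rw},
\begin{align*}
\frac{\sqrt{V(\vartheta)V(\eta)}}{\bar V}\le\frac2{\sqrt{w(\vartheta,\eta)\,w(\eta,\vartheta)}}
\le\frac{CL\sqrt{L+D}\;e^{(\mu_++\mu_-)/2}}{\sqrt{r(\vartheta,\eta)\,r(\eta,\vartheta)}} .
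\end{align*}
On the other hand, \eqref{Hel} gives
\begin{align*}
\int\sqrt{V(\vartheta)V(\eta)}\;\dd\Pb^\circ\le2\,e^{-(\mu_++\mu_-)/2}\,e^{-D/2}.
\end{align*}
In the product of these two bounds $\mu_+$ and $\mu_-$ cancel. Using
$\sqrt{L+D}\,e^{-D/2}\le CLe^{-D/4}$, Lemma \ref{L6} and \eqref{rw}, we obtain for
any $\delta>0$
\begin{align*}
\PP\big({\cal A},\,|\eta-\vartheta|>\delta\big)
&\le CL^2e^{-c_0\delta^2L/4}\int_\Theta\int_\Theta\Big(\frac1{r(\vartheta,\eta)}+\frac1{r(\eta,\vartheta)}\Big)\dd\vartheta\,\dd\eta\\
&\le CL^5e^{-c_0\delta^2L/4}.
\end{align*}
For $\delta^2=24\ln L/(c_0L)$ this is at most $C/L$. Hence
$2{\cal R}_\varepsilon(\tilde\vartheta_\varepsilon)\le\delta^2+C/L$, and
\eqref{risk} holds with $C_*=12/c_0$.

It remains to prove \eqref{vt}. The function $f'/f$ is holomorphic and bounded in
some strip $|\im s|<\sigma$. Take $\gamma\ge\pi\beta/(4\sigma)$. Summing a
geometric series shows that the covariance \eqref{sech} is that of
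\begin{align*}
Y_t=\frac1{\cosh\gamma t}\sum_{n\ge0}\xi_n\tanh^n\gamma t .
\end{align*}
This link with random power series is known from the theory of random polynomials
\cite{DPSZ}. The function $t(\zeta)=\gamma^{-1}{\rm artanh}\,\zeta$ belongs to the
Hardy space $H^2$ of the unit disc, and $|\im t(\zeta)|<\pi/(4\gamma)$. Therefore
\begin{align*}
t(\zeta)\,\frac{f'(\vartheta t(\zeta))}{f(\vartheta t(\zeta))}=\sum_{j\ge0}H_j\zeta^j,\qquad\sum_{j\ge0}H_j^2\le C,
\end{align*}
uniformly in $\vartheta\in\Theta$. Lemma \ref{L5} applies with
$e^{-\tau}=\tanh\gamma T$ and $B_{mn}={\bf 1}_{\{m\ge n\}}H_{m-n}$. As
$\|B_N\|_2^2\le CN$, we get $\sup_\Theta\II(\vartheta)\le CL$.

Let $p$ be a smooth density with compact support in $\Theta$ and
$\int p'^2/p<\infty$. By the van Trees inequality \cite{GL}, every estimator
satisfies
\begin{align*}
\int_\Theta\Ex_\vartheta(\bar\vartheta-\vartheta)^2p(\vartheta)\,\dd\vartheta
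\ge\Big(\int_\Theta\II\,p\,\dd\vartheta+\int_\Theta\frac{p'^2}p\,\dd\vartheta\Big)^{-1}\ge\frac cL .
\end{align*}
Since $p$ is bounded, \eqref{vt} follows. Theorem \ref{T2} is proved.

\section{Discussions}

For the O-U amplitude, the frequency is recovered in \cite{ChK} from the quadratic
variation of the noiseless signal. Theorem \ref{T2} shows that roughness is not
needed for this. Adding noise cannot decrease the Bayes risk, so under the
conditions of that theorem the Bayes risk at $\varepsilon=0$ is zero. Thus for
each $Y\in{\cal G}_0$ there is a function of the path $f(\vartheta t)Y_t$ which
equals $\vartheta$ almost surely, for almost every $\vartheta$.

The conditions on $f$ and $T$ in Theorem \ref{T2} cannot both be dropped. Let
$\beta T<1$, $f(s)=1+s$ on $[0,\beta T]$, and $Y_t=\xi_0+\xi_1t$ with independent
standard normal $\xi_0,\xi_1$. Then $Y\in{\cal G}_0$, and $\II\to\infty$ by
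Theorem \ref{T1}. But the noiseless signal is
\begin{align*}
\xi_0\,(1+\vartheta t)\Big(1+\frac{\xi_1}{\xi_0}\,t\Big).
\end{align*}
When $\xi_1/\xi_0\in\Theta$, the posterior gives positive weight to both
$\vartheta$ and $\xi_1/\xi_0$. So the Bayes risk stays bounded away from zero.

Periodicity was not used in the proof of Theorem \ref{T1}, and the Fisher
information increases with the interval of observation. Hence \eqref{low} can be
applied to $f(s)=\cos2\pi s$ on any interval $[0,T']$ ending before the first zero
of the signal. Since $h$ is unbounded near that zero, $\II/L\to\infty$ for every
$Y\in{\cal G}$ as soon as $\vartheta T\ge1/4$.

For nonconstant positive $f$ and large $T$, the constant ${\rm J}(\vartheta)$ is of
order $T^2$. For the O-U amplitude the corresponding constant is of order $T^3$
\cite{ChK}. So the least favourable amplitudes also remove one power of $T$.

Several points are not settled here. The amplitudes \eqref{lf} depend on
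$\vartheta$ and are not required to be stationary. Within the stationary class we
have found, for analytic $f$, the smallest order $\ln(1/\varepsilon)$ of the
information, but not the best constant. The bounds \eqref{risk} and \eqref{vt}
differ by the factor $\ln\ln(1/\varepsilon)$, and we do not know whether it can be
removed. Finally, \eqref{risk} concerns the risk of the BE averaged over $\Theta$.
We make no claim about the maximum likelihood estimator for a general amplitude.

\begin{thebibliography}{99}

\bibitem{Bh} Bhatia, R. (1997) {\it Matrix Analysis.} Springer, New York.

\bibitem{Bog} Bogachev, V.I. (1998) {\it Gaussian Measures.} AMS, Providence.

\bibitem{ChK} Chernoyarov, O.V. and Kutoyants, Yu.A. (2017) On frequency
estimation for partially observed processes with small noise in observations.
arXiv:1710.02696.

\bibitem{DH} Davies, E.B. and Hager, M. (2009) Perturbations of Jordan matrices.
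{\it J. Approx. Theory}, 156, 82--94.

\bibitem{DPSZ} Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002) Random
polynomials having few or no real zeros. {\it J. Amer. Math. Soc.}, 15, 857--892.

\bibitem{Gil} Gil', M.I. (2003) {\it Operator Functions and Localization of
Spectra.} Lecture Notes in Math. 1830, Springer, Berlin.

\bibitem{GL} Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1, 59--79.

\bibitem{GJ} Gloter, A. and Jacod, J. (2001) Diffusions with measurement errors.
I. Local asymptotic normality. {\it ESAIM Probab. Statist.}, 5, 225--242.

\bibitem{GB} Guven, A. and Bandtlow, O.F. (2020) Quantitative spectral
perturbation theory for compact operators on a Hilbert space. arXiv:2005.13891.

\bibitem{HS} Hager, M. and Sj\"ostrand, J. (2008) Eigenvalue asymptotics for
randomly perturbed non-selfadjoint operators. {\it Math. Ann.}, 342, 177--243.

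\bibitem{Jan} Janson, S. (1997) {\it Gaussian Hilbert Spaces.} Cambridge
University Press.

\bibitem{Kut19} Kutoyants, Yu.A. (2019) On parameter estimation of the hidden
Ornstein--Uhlenbeck process. {\it J. Multivariate Anal.}, 169, 248--263.

\bibitem{Kut24} Kutoyants, Yu.A. (2024) Volatility estimation of hidden Markov
processes and adaptive filtration. {\it Stochastic Process. Appl.}, 173;
arXiv:2010.07603.

\bibitem{Ran} Ransford, T. (1995) {\it Potential Theory in the Complex Plane.}
Cambridge University Press.

\bibitem{Reiss} Rei\ss, M. (2011) Asymptotic equivalence for inference on the
volatility from noisy observations. {\it Ann. Statist.}, 39, 772--802.

\bibitem{Sn} \'Sniady, P. (2002) Random regularization of Brown spectral measure.
{\it J. Funct. Anal.}, 193, 291--313.

\bibitem{WA} Wang, Z. and Abeysekera, S.S. (2007) Asymptotic bounds for frequency
estimation in the presence of multiplicative noise. {\it EURASIP J. Adv. Signal
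Process.}, Article 17090.

\bibitem{WW} Whittaker, E.T. and Watson, G.N. (1927) {\it A Course of Modern
Analysis}, 4th ed. Cambridge University Press.

\bibitem{XS} Xu, W. and Stein, M.L. (2017) Maximum likelihood estimation for a
smooth Gaussian random field model. {\it SIAM/ASA J. Uncertain. Quantif.}, 5,
138--175.

\bibitem{ZG} Zhou, G. and Giannakis, G.B. (1995) Harmonics in Gaussian
multiplicative and additive noise: Cram\'er--Rao bounds. {\it IEEE Trans. Signal
Process.}, 43, 1217--1231.

\end{thebibliography}
\end{document}
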